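# Learning Categorial Grammars from Few Positive Strings

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Tellier (2006) proved that some $k$-valued categorial grammars have a characteristic sample whose structures can be read off the strings. These grammars miss languages as simple as $ca^nb^nc$, and the search performed on the sample is exponential. We remove both restrictions. Every AB-categorial grammar with at most $N$ assignments has a characteristic sample of at most $16N^3$ short strings. From any set containing it, we compute, in polynomial time for fixed $N$, a list of grammars one of which generates the target language. This covers all $k$-valued grammars over a fixed vocabulary. We derive a polynomial-time learner in the limit, and we prove that the list cannot be replaced by a single grammar under any computable bound on the samples.*

RÉSUMÉ. *Toute grammaire catégorielle AB ayant au plus $N$ affectations admet un échantillon caractéristique d'au plus $16N^3$ chaînes courtes. À $N$ fixé, tout ensemble qui le contient fournit en temps polynomial une liste de grammaires dont l'une engendre le langage cible. Le recours à une liste est inévitable.*

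KEYWORDS: *categorial grammars, learning from strings, characteristic samples, word equations.*

MOTS-CLÉS : *grammaires catégorielles, apprentissage à partir de chaînes, échantillons caractéristiques, équations de mots.*

## 1. Introduction

A learner that receives only sentences must find out how they are built as well as which rules build them. For AB-categorial grammars, this is possible in principle. The grammars assigning at most $k$ categories to each word are learnable from strings in Gold's model (Gold, 1967; Kanazawa, 1998), and so are the context-free grammars with a bounded number of rules (Shinohara, 1994). Neither result is efficient. Kanazawa's procedure tries every structure for every string, and then every way of unifying the resulting categories.

Efficient procedures are known under strong restrictions. Rigid grammars over two letters are learned in linear time (Seginer, 2002). Distributional methods run in polynomial time on languages satisfying substitutability conditions (Clark *et al.*, 2007; Kuriyama, 2014). In the PAC model, polynomial time is obtained when the number of rules and the number of variable occurrences in each rule are both bounded (Miyano *et al.*, 2000). On the other hand, finding a consistent hypothesis inside Kanazawa's classes is hard in general (Costa Florêncio, 2002; Costa Florêncio *et al.*, 2012).

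Our starting point is (Tellier, 2006). Its Theorem 7 exhibits subclasses of the $k$-valued grammars for which a sample of flat structures, available from the strings alone, puts the target in the search space of an algorithm. But these subclasses do not generate $ca^nb^nc$, the theorem does not bound the sample, and the search through unifiers remains exponential.

We prove that *every* $k$-valued grammar has a small sample of strings which puts its language in a search space *computable in polynomial time*. If the lexicon has at most $N$ assignments, $16N^3$ strings are enough, however large the categories are. Their length is at most $6N\theta^2$, where $\theta$ is the sentence length needed to see each rule in use. The degree of the polynomial depends only on $N$. As far as we know, no polynomial search space was available for the whole $k$-valued class, even over a fixed vocabulary. The grammar found has the language of the target, but it may have other structures and a larger lexicon.

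Section 2 relates small lexicons to grammars with few rules, and section 3 recalls the learning framework. Section 4 contains the main idea: a rule of any length is determined by a bounded number of strings, obtained by treating the odd and the even occurrences of each nonterminal differently. Section 5 gives the algorithm, a learner in the limit, and a lower bound on the size of the search space.

## 2. Categorial Grammars and Grammars with Few Rules

The vocabulary $\Sigma$ is finite, and target languages are nonempty subsets of $\Sigma^+$. For a finite set $D$ of strings, $\|D\|$ is the sum of their lengths. We claim no novelty for the translations of this section (see (Kanazawa, 1998) for the link with context-free grammars), but we need their bounds.

### 2.1. *Grammars and their Thickness*

**Definition 1 (CF-grammars, Thickness)** *A **CF-grammar** $H$ is a context-free grammar without empty right-hand sides. We write $L_H(A)$ for the language of a nonterminal $A$, and $L(H)$ for that of the axiom $S$. A **unit rule** has a single nonterminal as its right-hand side. $H$ is **trim** if each of its rules and nonterminals is used in a derivation of some sentence. Its **thickness** $\theta(H)$ is then the least integer such that each rule is used in a derivation of a sentence of length at most $\theta(H)$.*

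This is a variant of the parameter of (Wakatsuki *et al.*, 1993). Any sample showing all the rules in use contains a string of length at least $\theta(H)$.

**Definition 2 (Categorial Grammars)** *Categories are built from basic categories, among them $S$, with the operators $/$ and $\backslash$. An **AB-categorial grammar** (CG) $G$ is a finite set of assignments $\langle a,A\rangle$ of categories to letters. Consider the rules*

- *$A\to a$, for each $\langle a,A\rangle\in G$;*
- *$A\to (A/B)\ B$, for each subcategory $A/B$ of an assigned category;*
- *$A\to B\ (B\backslash A)$, for each such subcategory $B\backslash A$.*

*The category $A/B$ or $B\backslash A$ is the **functor** of its rule. Let $CF(G)$ be the trim part of this grammar, with axiom $S$. We put $L(G)=L(CF(G))$ and $\theta(G)=\theta(CF(G))$.*

A CG is *$k$-valued* if each letter has at most $k$ categories, and *rigid* if $k=1$. The $k$-valued CGs form the class $\mathcal G_k$, and have at most $k|\Sigma|$ assignments each. A CG is *FA-unidirectional* if it does not use $\backslash$. Every $\varepsilon$-free context-free language is generated by some CG (Bar-Hillel *et al.*, 1960).

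**Example 1** *Bounding the number of assignments does not make exhaustive search polynomial. Take $\langle a,A\rangle$, $\langle a,X\rangle$, $\langle b,X\rangle$ and $\langle c,(\cdots(S/Z_m)/\cdots)/Z_1\rangle$, with each $Z_i\in\{A,X\}$. These grammars have four assignments and thickness $m+1$, and they generate $2^m$ different languages.*

### 2.2. *From Small Lexicons to Few Rules*

**Property 1** *A CG $G$ with at most $N$ assignments has the same language as a trim CF-grammar $H$ with no unit rule, at most $N$ nonterminals, at most $2N-1$ rules, and $\theta(H)\le\theta(G)$.*

**Proof 1 (Proof of Property 1)** Let $U$ be the set of nonterminals of $CF(G)$, and let $r_A\ge1$ be the number of rules for $A\in U$. A binary rule is determined by its functor, which belongs to $U\setminus\{S\}$. There are thus at most $N+|U|-1$ rules, so that
$$\sum_{A\in U}(r_A-1)\le N-1.$$

As long as some $A\ne S$ has a single rule $A\to\gamma$, delete this rule and replace $A$ by $\gamma$ everywhere. Since $A$ generates a word, it does not occur in $\gamma$. This step only contracts derivation trees. It preserves the language and trimness, creates no unit rule, and increases neither the thickness nor the sum above.

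At the end, every nonterminal other than $S$ has at least two rules. Hence there are at most $N$ nonterminals and at most $N+(N-1)$ rules. □

The result can be read as a recursive automaton in the sense of (Tellier, 2006), each rule $A\to\gamma$ being a path labeled $\gamma$ from the state $A$ to the final state. There are few paths, but each may contain any number of recursive transitions. Locating these transitions is the difficulty.

### 2.3. *From Few Rules to Categorial Grammars*

**Property 2** *A trim CF-grammar with at most $r$ rules and no unit rule can be transformed in polynomial time into an FA-unidirectional $(4r^3+1)$-valued CG with the same language.*

**Proof 2 (Proof of Property 2)** We use the construction of (Rosenkrantz, 1967). Introduce a nonterminal $[A,B]$ for each pair of original nonterminals. For each original $A$, create the following rules, and drop the old ones:

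1) from $B\to a\gamma$ with $a\in\Sigma$, the rule $A\to a\gamma[A,B]$, and also $A\to a\gamma$ if $B=A$;

2) from $B'\to B\gamma$ with $B$ a nonterminal, the rule $[A,B]\to\gamma[A,B']$, and also $[A,B]\to\gamma$ if $B'=A$.

These rules list the leftmost branch of a tree rooted at $A$ from the bottom up, so each original nonterminal keeps its language. There are at most $2r$ of them for each $A$, hence at most $2r^2$ in all.

In 2), $\gamma$ is nonempty. If it starts with a nonterminal, expand that nonterminal by its rules of type 1). This leaves at most $4r^3$ rules, all of the form $E\to aZ_1\cdots Z_m$.

Take the nonterminals as basic categories, and add an assignment $\langle b,T_b\rangle$ with a new basic category $T_b$ for each letter $b$ used. Translate each rule into $\langle a,(\cdots(E/Z_m)/\cdots)/Z_1\rangle$, where a letter $Z_i=b$ is read as $T_b$. All arguments are basic, so each use of an assignment in the analysis of a sentence consumes all its arguments. It therefore corresponds exactly to a use of the rule. □

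## 3. Inference from Positive Strings

### 3.1. *Gold's Model*

A *learner* maps finite sets of strings to grammars. It *learns* a class if, for every $G$ in the class and every enumeration of $L(G)$, its outputs on the initial segments are eventually one and the same grammar for $L(G)$. We allow hypotheses from a larger class than that of the targets. We shall use the following result.

**Theorem 1 (Finite Elasticity (Kanazawa, 1998))** *Fix $\Sigma$ and $k$. There are no infinite sequences of strings $w_0,w_1,\dots$ and of grammars $G_1,G_2,\dots$ in $\mathcal G_k$ such that, for all $i\ge 1$, $\{w_0,\dots,w_{i-1}\}\subseteq L(G_i)$ and $w_i\notin L(G_i)$.*

### 3.2. *Characteristic Samples*

The learners of Kanazawa and Tellier first compute a set of candidates and then select one. For the first stage, Tellier introduces the class $\mathcal G^{Sub}_{k,FA}\subseteq\mathcal G_k$. Its members are the images under unifying substitutions of the $k$-valued CGs in Kanazawa's reduced form whose categories are all of the form $A$ or $A/B$, with $A,B$ basic.

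**Theorem 2 (Flat Samples (Tellier, 2006, Theorem 7))** *Every $G\in\mathcal G^{Sub}_{k,FA}$ is obtained by a unifying substitution from the general form (the most general CG) of a set of flat right-branching structures of $G$. The symmetric statement holds for the mirror class $\mathcal G^{Sub}_{k,BA}$.*

A flat structure is determined by its string. The purpose of this theorem is thus to provide samples of the following kind.

**Definition 3 (Characteristic Sample)** *A **search procedure** $P$ maps each finite set of strings to a finite set of grammars. A finite set $C\subseteq L(G)$ is a **characteristic sample** of $G$ for $P$ if $P(D)$ contains a grammar for $L(G)$ whenever $D$ is finite and $C\subseteq D\subseteq L(G)$.*

For the whole of $\mathcal G_k$, a polynomial search cannot also recover the structures. Assign $A$ to $a$, and let $b$ take $n$ arguments $A$ on each side, in any order. This gives $\binom{2n}{n}$ rigid grammars with different structures for the one-string language $\{a^nba^n\}$.

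## 4. Recovering a Rule from Few Strings

We first show that three words can stand for the whole language of a nonterminal. We then show that a few ways of inserting these words determine a right-hand side.

### 4.1. *Three Words for each Nonterminal*

Embedding words in a group to study their equations is a classical device, used in particular for test sets (Albert *et al.*, 1985). For $\Sigma=\{a_1,\dots,a_s\}$, we use the morphism given by
$$a_i\mapsto\begin{pmatrix}s+1&0\\ i&1\end{pmatrix},\qquad\text{so that}\qquad w\mapsto\begin{pmatrix}(s+1)^{|w|}&0\\ \mathrm{val}(w)&1\end{pmatrix},$$
where $\mathrm{val}(w)$ is $w$ read in base $s+1$. It is injective, and we identify each word with its matrix. Words are invertible, and distinct words are never proportional. Words, their inverses and their products lie in the space of lower triangular rational $2\times2$ matrices, which has dimension 3.

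Let $w=x_0v_1x_1\cdots v_mx_m$, let $p_i$ be the prefix of $w$ preceding the displayed $v_i$, and put $g_i(u)=p_i\,u\,v_i^{-1}p_i^{-1}$. Then $g_i(v_i)$ is the identity $I$, and
$$x_0u_1x_1\cdots u_mx_m=g_1(u_1)\,g_2(u_2)\cdots g_m(u_m)\,w. \tag{1}$$
Indeed, $g_i(u)$ turns any word $p_iv_iy$ into $p_iuy$, and the replacements are made from right to left.

**Property 3 (Short Bases)** *Let $H$ be a trim CF-grammar with $n$ nonterminals and thickness $\theta$. For each nonterminal $X$, there is a set $W_X\subseteq L_H(X)$ of at most three words, each of length at most $6n\theta$, whose linear span contains $L_H(X)$. If $L_H(X)$ has at least two words, so has $W_X$.*

**Proof 3 (Proof of Property 3)** Call $w\in L_H(X)$ *essential* if it is not a linear combination of shorter words of $L_H(X)$. By induction on length, the essential words span $L_H(X)$. Choose a basis $W_X$ among them. Only the length bound remains to be proved.

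Let $w$ be essential, and take a derivation tree of $w$ from $X$ with as few nodes as possible. Call a nonterminal node *long* if its yield is not a shortest word of the language of its label. The parent of a long node is long.

*No nonterminal labels four nodes of one branch.* Otherwise, let $y_1,\dots,y_4$ be their yields from the bottom up. Their lengths increase strictly, by minimality of the tree. They are linearly dependent, so some $y_i$ is a combination of $y_1,\dots,y_{i-1}$. Multiply this relation by the left and right contexts of $y_i$ in $w$. This expresses $w$ by shorter words of $L_H(X)$, a contradiction.

*No three long nodes have pairwise disjoint subtrees.* Otherwise, replace their yields by shortest words of their labels, obtaining $w_0$. By (1), there are matrices $g_1,g_2,g_3$ such that the ordered product of any subset of them, applied to $w_0$, restores the corresponding yields. One of $I,\ g_1,\ g_1g_2,\ g_1g_2g_3$, say $g_1\cdots g_i$, is a combination of the preceding ones. Multiply this relation on the right by $g_{i+1}\cdots g_3w_0$. This expresses $w$ by words of $L_H(X)$ in which some yield has not been restored. These are shorter, a contradiction.

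Hence the long nodes lie on at most two branches, and there are at most $6n$ of them. If there is none, $|w|\le\theta$. Otherwise each letter of $w$ is a child of a long node, or lies below a non-long child of a long node. For a given long node, these letters are as many as in a shortest word derived from the right-hand side of its rule, hence at most $\theta$. So $|w|\le6n\theta$. □

### 4.2. *Patterns with One Variable*

**Definition 4 (Patterns, Fillings, Probes)** *Let $V$ be a finite set of variables. A **pattern** is a nonempty word over $\Sigma\cup V$. Its $j$-th occurrence of $X$ from the left is named $(X,j)$. A **filling** is a map $f:V\times\{1,2,\dots\}\to\Sigma^+$, and $f(\alpha)$ is obtained from $\alpha$ by replacing each occurrence $(X,j)$ by $f(X,j)$.*

*A **frame** gives each $X\in V$ a set $W_X$ of two or three nonempty words, with a distinguished longest element $v_X$. A filling is **at rest** on $X$ if $f(X,j)=v_X$ for all $j$. It **alternates** on $X$ if, for some $u\in W_X\setminus\{v_X\}$, we have $f(X,j)=u$ for all $j$ of one parity and $f(X,j)=v_X$ for all $j$ of the other. A **probe** is a filling that alternates on at most two variables and is at rest on the others.*

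If $|V|\le n$ with $n\ge1$, there are at most $1+4n+16\binom n2\le8n^2$ probes.

**Example 2** *Giving the same value to all occurrences would not be enough. Let $u=c$, $v=cacbc$, $\alpha=XaXb\,v$ and $\beta=v\,aXbX$. The two patterns give the same word when $X$ is always replaced by $u$, and also when it is always replaced by $v$. Yet $\alpha$ produces $uavbv$, which starts with $caca$, while every word produced by $\beta$ starts with $cacb$. This example is adapted from an equation with exactly two solutions (Nowotka et al., 2018, Example 5).*

Alternation excludes all such coincidences. The proof uses a periodicity argument of the kind familiar for one-variable word equations.

**Property 4 (One Variable)** *Let $V=\{X\}$, and suppose that $f(\alpha)=f(\beta)$ for every probe $f$. Then $\alpha$ and $\beta$ have the same number of occurrences of $X$, and $f(\alpha)=f(\beta)$ for every filling with values in $W_X$.*

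**Proof 4 (Proof of Property 4)** Let $v=v_X$, let $w$ be the common value of the patterns at rest, and fix $u\in W_X\setminus\{v\}$. Positions in words are numbered from 0.

Suppose $\alpha$ has $m$ occurrences, and consider the two probes using $u$. If $|u|<|v|$, they shorten $w$ by $m(|v|-|u|)$ letters in total. If $|u|=|v|$, they change $md$ letters of $w$ in total, where $d>0$ is the Hamming distance between $u$ and $v$. So $\beta$ also has $m$ occurrences.

Let $p_i$ and $g_i=g_i(u)$ be as in (1) for $\alpha$, and define $p'_i$ and $g'_i$ likewise for $\beta$. It suffices to prove $g_i=g'_i$ for all $i$. Since $u$ is arbitrary, (1) then gives the conclusion.

Suppose that $j$ is the least index with $g_j\ne g'_j$. The prefixes $p_j$ and $p'_j$ of $w$ differ, and by symmetry we assume $|p_j|<|p'_j|$. Apply (1) to the two probes and cancel the equal factors of index below $j$. For both $e=j$ and $e=j+1$, we get
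$$g_eg_{e+2}g_{e+4}\cdots w=g'_eg'_{e+2}g'_{e+4}\cdots w, \tag{2}$$
where indices stop at $m$. Thus replacing $v$ by $u$ at the occurrences $e,e+2,\dots$ gives the same word in both patterns.

*Case 1: $u$ is not a prefix of $v$.* As $|u|\le|v|$, there is a first position $q$ at which they have different letters. Take $e=j$. The left side of (2) differs from $w$ at position $|p_j|+q$. The right side agrees with $w$ at all positions below $|p'_j|+q$. This is a contradiction.

*Case 2: $v=uz$ with $z$ nonempty.* Each replacement now deletes a copy of $z$. Write $w=p_juy$. In both patterns, the copies of index at least $j$ lie inside $y$, and from now on positions refer to $y$. The copies belonging to one pattern are disjoint and ordered by their indices. Copy $j$ of $\alpha$ starts at position 0, and copy $j$ of $\beta$ at some position $q>0$. Let $\ell\ge|z|$ be the length of the longest common prefix of $y$ and $z^\omega=zzz\cdots$.

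We claim that
$$q+|z|>\ell. \tag{3}$$
Otherwise $y=tzy'$, where $|t|=q$ and $tz$ is a prefix of $z^\omega$. Then $zt$ is a prefix of $z^\omega$ of the same length, so $zt=tz$. Deleting copy $j$ of either pattern from $y$ leaves $ty'$. Hence $g_jw=g'_jw$ and $g_j=g'_j$, against the choice of $j$.

By (3), $\ell<|y|$. Let $b$ be the letter of $y$ at position $\ell$, and $a\ne b$ the letter of $z^\omega$ at that position. Call a copy of $\alpha$ *early* if it lies entirely before position $\ell$. Copy $j$ is early.

We can choose $e\in\{j,j+1\}$ so that *copy $e$ of $\alpha$ is early and none of its copies $e,e+2,\dots$ covers position $\ell$*. If $e=j$ fails, then $\ell$ is covered by a copy $i\ge j+2$ with the parity of $j$. In that case copy $j+1$ is early, since it precedes copy $i$. No other copy covers $\ell$, so $e=j+1$ works.

For this $e$, the left side of (2) deletes some number $h\ge1$ of early copies, and otherwise only copies lying after position $\ell$. It therefore has the letter $b$ at position $\ell-h|z|$. By (3), this position is below $q$, so the right side still has the original letter of $y$ there. That letter is $a$, because $y$ follows $z^\omega$ before position $\ell$. This contradicts (2). □

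### 4.3. *Patterns with Several Variables*

**Property 5 (Probes Determine a Pattern)** *Fix a frame on $V$, and suppose that $f(\alpha)=f(\beta)$ for every probe $f$. Then each variable has the same number of occurrences in $\alpha$ and $\beta$. Moreover, $f(\alpha)=f(\beta)$ for every filling such that each word $f(X,j)$ lies in the linear span of $W_X$.*

**Proof 5 (Proof of Property 5)** Let $w$ be the common value at rest. Until the last step, the values of each variable $X$ are taken in $W_X$.

*One variable.* Put all variables but $X$ at rest and apply Property 4. The two patterns have the same number of occurrences of $X$, and they agree when a single occurrence $o$ receives a value $u$. So the matrix $g_o(u)$ of (1) is the same for both patterns.

*Two variables.* Let $X\ne Y$, with all other variables at rest. Fix the values of $Y$, either at rest or alternating. Property 4, applied to $X$, shows that the patterns agree for arbitrary values at the occurrences of $X$. Now fix such values for $X$. We have just verified the hypothesis of Property 4 for $Y$. So the patterns agree for arbitrary values at the occurrences of both variables.

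*All variables.* Suppose that an occurrence $o$ precedes $o'$ in $\alpha$ and follows it in $\beta$. Changing only these two occurrences gives
$$g_o(u)\,g_{o'}(u')\,w=g_{o'}(u')\,g_o(u)\,w,$$
so the two matrices commute. For any filling, the products (1) for $\alpha$ and $\beta$ thus have the same factors, and any two factors appearing in opposite orders commute. Sorting by adjacent transpositions shows that the products are equal.

*Linear spans.* As matrix products, $f(\alpha)$ and $f(\beta)$ are multilinear functions of the values given to the same set of occurrences. Their equality extends from the sets $W_X$ to their spans. □

**Property 6 (Decoding)** *Given a frame with $c$ probes and a nonempty word $t_f$ for each probe $f$, all words having length at most $m$, one can find a pattern $\beta$ with $f(\beta)=t_f$ for every probe, or report that there is none, in deterministic time $(m+1)^{O(c+|V|)}$.*

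**Proof 6 (Proof of Property 6)** Build a graph whose vertices record a position in each $t_f$ and, for each variable, the parity of its next occurrence. An edge labeled $a\in\Sigma$ reads $a$ in every $t_f$. An edge labeled $X$ reads in each $t_f$ the word that $f$ gives to the next occurrence of $X$, and flips the parity of $X$.

Start with all positions 0 and all parities odd. The required patterns are exactly the labels of the paths that reach the ends of all the $t_f$. The graph has at most $2^{|V|}(m+1)^c$ vertices, and a breadth-first search finds such a path if there is one. □

## 5. Learning $k$-Valued Grammars from Strings

### 5.1. *A Polynomial Search Procedure*

As in (Miyano *et al.*, 2000), Algorithm 1 builds its hypotheses from factors of the examples. It does not guess where the nonterminals occur. It guesses only a bounded number of factors, and Property 6 places the nonterminals.

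**Algorithm 1** search for CF-grammars with at most $r$ rules

**Require:** $r\ge1$ and a finite nonempty set $D\subseteq\Sigma^+$

1. $R\leftarrow\emptyset$.
2. For every $V\subseteq\{X_1,\dots,X_r\}$ and every frame on $V$ made of factors of strings of $D$:
   - apply Property 6 to every family $(t_f)$ of nonempty factors of strings of $D$, and let $Q$ be the set of patterns found;
   - add to $R$ every grammar with axiom $X_1$ and at most $r$ rules $X_i\to\beta$, where $i\le r$ and $\beta\in Q$.

**Ensure:** $R_r(D)=R$

Let $m=\|D\|$. There are at most $m^2$ nonempty factors, hence $(m+1)^{O(r)}$ frames. For each frame, there are at most $m^{16r^2}$ families and at most $(r|Q|+1)^r$ grammars. The total time is $(m+1)^{O(r^3)}$. As decoding is deterministic, $D\subseteq D'$ implies $R_r(D)\subseteq R_r(D')$.

**Theorem 3 (Grammars with Few Rules)** *Let $H$ be a trim CF-grammar with $n$ nonterminals, at most $r$ rules and thickness $\theta$. There is a set $C\subseteq L(H)$ of at most $8rn^2$ strings, each of length at most $6n\theta^2$, such that for every finite $D\supseteq C$, the set $R_r(D)$ contains a grammar $H'$ with $L(H')=L(H)$. If $H$ has no unit rule, neither has $H'$.*

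**Proof 7 (Proof of Theorem 3)** Name the nonterminals $X_1,\dots,X_n$, with $X_1=S$; note that $n\le r$. For each rule $A\to\alpha$, choose a derivation
$$S\Rightarrow^*xAy\Rightarrow x\alpha y\Rightarrow^*xty\qquad\text{with }|xty|\le\theta.$$
In all right-hand sides, replace every nonterminal that generates a single word by that word. This changes no language $L_H(A)$ and creates no unit rule. We keep the same names for the modified grammar and its rules.

Let $V$ be the set of nonterminals that still occur in right-hand sides. Each generates at least two words, so Property 3, applied to the original grammar, provides a frame on $V$.

*The sample.* Let $C$ consist of the strings $x\,f(\alpha)\,y$, for each rule $A\to\alpha$ with its context $(x,y)$ and each probe $f$. These strings belong to $L(H)$, and there are at most $8rn^2$ of them. Since $|\alpha|\le|t|$, each has length at most $|xy|+6n\theta|t|\le6n\theta^2$.

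*The grammar found.* Let $D\supseteq C$. Each word of $W_X$ is put on the first occurrence of $X$ by some probe, so it is a factor of a string of $D$. The algorithm therefore tries our frame. For each rule $A\to\alpha$, it tries the family $t_f=f(\alpha)$. This family has a solution, namely $\alpha$, so decoding returns some $\beta$ agreeing with $\alpha$ on all probes. The grammar $H'$ formed by these rules $A\to\beta$ belongs to $R_r(D)$.

By Property 5, $\alpha$ and $\beta$ have the same occurrences of variables, and
$$f(\alpha)=f(\beta)\quad\text{whenever every } f(X,j)\text{ belongs to }L_H(X). \tag{4}$$
If $\beta$ is a single variable, comparing lengths in (4) shows that $\alpha=\beta$. So no unit rule is created.

*The languages.* We prove $L_{H'}(A)=L_H(A)$ for all $A$, each inclusion by induction on the height of derivation trees.

A word derived from $A$ in $H'$ has the form $f(\beta)$, where the values used have lower trees in $H'$. By induction they belong to the corresponding languages $L_H(X)$. By (4), the word equals $f(\alpha)\in L_H(A)$.

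Conversely, a word derived from $A$ in $H$ has the form $f(\alpha)$, where the values used have lower trees in $H$. It equals $f(\beta)$ by (4), and these values belong to the languages $L_{H'}(X)$ by induction. So it lies in $L_{H'}(A)$. □

We can now state the main result.

**Theorem 4 (Characteristic Samples for All Categorial Grammars)** *For every $N\ge1$ there is a search procedure $P_N$, running in time $(\|D\|+1)^{O(N^3)}$, for which every CG $G$ with at most $N$ assignments has a characteristic sample of at most $16N^3$ strings, each of length at most $6N\theta(G)^2$. The grammars output are FA-unidirectional and $32N^3$-valued. With $N=k|\Sigma|$, this applies to every $G\in\mathcal G_k$.*

**Proof 8 (Proof of Theorem 4)** Compute $R_{2N-1}(D)$ and discard the grammars that have a unit rule or an empty language. Trim the others and translate them by Property 2. This defines $P_N(D)$, and $4(2N-1)^3+1\le32N^3$.

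Given $G$, apply Theorem 3 to the grammar $H$ of Property 1. It has $n\le N$, at most $2N-1$ rules, no unit rule, and $\theta(H)\le\theta(G)$. The bounds follow. □

The proof does not use $D\subseteq L(G)$. Erroneous strings added to the data never remove the correct grammar from the list.

**Example 3** *The language $\{ca^nb^nc\mid n\ge1\}$ lies outside both families of Theorem 2. It is generated by the assignments*
$$\langle c,(S/Z)/X\rangle,\quad\langle c,Z\rangle,\quad\langle a,(X/B)/X\rangle,\quad\langle a,X/B\rangle,\quad\langle b,B\rangle.$$
*With $Y=X/B$, Property 1 gives the rules $S\to cYbc$, $Y\to aYb$ and $Y\to a$. We can take $W_Y=\{a,\ aab,\ aaabb\}$. The resulting sample is $\{ca^nb^nc\mid1\le n\le4\}$.*

### 5.2. *Selecting One Grammar*

Kanazawa and Tellier select a candidate by inclusion tests on the strings of bounded length. We keep their principle, but replace these tests by a quantity computable in polynomial time.

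The *gap* of a grammar $G'$ on $D$ is the length of a shortest word of $L(G')\setminus D$, or $\infty$ if there is none. To compute it, intersect $CF(G')$ with a deterministic automaton for the complement of $D$, which needs at most $\|D\|+2$ states. Then compute the length of a shortest generated word (Knuth, 1977).

Order grammars by the length of their encodings, then lexicographically. Among the grammars of $P_N(D)$ that generate all of $D$, let $\phi_N(D)$ be the first one with the largest gap. If no grammar of $P_N(D)$ generates all of $D$, output a grammar for $\Sigma^+$.

**Theorem 5 (Polynomial-Time Learner)** *Fix $\Sigma$ and $N$. The learner $\phi_N$ runs in polynomial time, always satisfies $D\subseteq L(\phi_N(D))$, and learns the CGs with at most $N$ assignments. Moreover, let $G$ be such a CG, and let $D\subseteq L(G)$ contain the sample of Theorem 4 and all sentences of length at most $\ell$. Then $L(\phi_N(D))$ and $L(G)$ agree on all strings of length at most $\ell$.*

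**Proof 9 (Proof of Theorem 5)** The time bound and consistency follow from the construction. For the last statement, a correct candidate has gap greater than $\ell$. So has the selected grammar, whose strings of length at most $\ell$ are therefore those of $D$.

For convergence, let $L=L(G)$. There is a finite $T\subseteq L$ such that every $32N^3$-valued CG generating all of $T$ generates all of $L$. Otherwise, starting from any $w_0\in L$, we could keep choosing such a grammar $G_i$ generating $w_0,\dots,w_{i-1}$ and a string $w_i\in L\setminus L(G_i)$, against Theorem 1.

Let $G^*$ be the first grammar for $L$ that belongs to $P_N(D)$ for some finite $D\subseteq L$. It exists by Theorem 4. Since $P_N$ is monotone, along any enumeration of $L$ we eventually have $G^*\in P_N(D)$ and $T\subseteq D$. From then on every consistent candidate generates a superset of $L$, so $G^*$ has the largest gap.

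A consistent candidate preceding $G^*$ then generates a string outside $L$, and the length of this string bounds its gap at all stages. Only finitely many grammars precede $G^*$, while the gap of $G^*$ eventually exceeds every integer. So the output is eventually $G^*$. □

Polynomial time per hypothesis can often be obtained merely by postponing computations (Pitt, 1989). Theorem 4 and the last statement of Theorem 5 are guarantees on explicit finite data, which postponement does not give.

### 5.3. *A List is Necessary*

One may hope for a small sample after which a single correct grammar is output. This is impossible, whatever the running time. We combine the encoding of computations of (Hartmanis, 1967) with the argument on unions of samples of (de la Higuera, 1997). Lists of hypotheses are also studied, for identification in the limit, in (Charikar *et al.*, 2025).

Let $s(G)$ be the number of symbols of $G$ plus $\theta(G)$.

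**Theorem 6 (Lower Bound on the Search Space)** *There is an integer $k$ with the following property over $\Sigma=\{0,1\}$. Let $F$ be a nondecreasing computable function, and $P$ a search procedure for which every $G\in\mathcal G_k$ has a characteristic sample $C$ with $\|C\|\le F(s(G))$. Then $|P(D)|$ is unbounded. If $F$ is a polynomial, $|P(D)|$ is not $O(\|D\|^{1-\eta})$ for any $\eta\in(0,1)$.*

**Proof 10 (Proof of Theorem 6)** Fix a Turing machine with an undecidable language. Write its accepting computations over an alphabet $\Delta$, as sequences of configurations separated by $\#$, every second one being reversed. The set $J$ of words of $\Delta^*$ that are not accepting computations is context-free (Hartmanis, 1967). Let $A_y\subseteq q_0y\#\Delta^+$ be the set of accepting computations on input $y$.

Take a new symbol $\natural$, and put $K=\{0,1\}^*\,\natural\,J$. For an input $y$ of length $\ell\ge1$ and $z\in\{0,1\}^\ell$, put
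$$K_{z,y}=K\cup z\,\natural\,q_0y\#\Delta^+=K\cup z\,\natural\,A_y.$$
Let $h$ encode all symbols by distinct binary blocks of equal length.

Take grammars in Greibach normal form for $h(K)$ and $h(\Delta^+)$, with disjoint nonterminals and axioms $S$ and $U$, where $S$ occurs in no right-hand side. Add the single rule $S\to h(z\,\natural\,q_0y\#)\,U$, and translate as in the last step of Proof 2. We obtain a CG $G_{z,y}$ for $h(K_{z,y})$. It is $k$-valued for a constant $k$ and has $O(\ell)$ symbols.

Each useful fixed assignment occurs in a fixed derivation from $S$, $U$, $T_0$ or $T_1$, and the added rule contributes $O(\ell)$ letters. A use of an assignment uses all the binary rules that consume its arguments. Hence the thickness is $O(\ell)$ too, and $s(G_{z,y})\le d\ell$ for an integer constant $d$.

For infinitely many accepted inputs $y$, all words of $A_y$ are longer than $F(d|y|)$. Otherwise a bounded search would decide the language of the machine. Fix such a $y$, of length $\ell$.

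The characteristic sample of $G_{z,y}$ is too short to contain a word of $h(z\,\natural\,A_y)$, so it lies in $h(K)$. Let $D$ be the union of these samples over all $z\in\{0,1\}^\ell$. This set contains each of the samples and is included in each of the $2^\ell$ distinct languages $h(K_{z,y})$. Therefore
$$|P(D)|\ge2^\ell\qquad\text{and}\qquad\|D\|\le2^\ell F(d\ell).$$
Both statements follow by letting $\ell$ grow. □

## 6. Conclusion

Characteristic samples of strings are not specific to grammars with flat structures. Every categorial grammar has one, whose cardinality depends only on the number of assignments, and for a fixed number of assignments the corresponding search takes polynomial time. As $k$ grows, this reaches every $\varepsilon$-free context-free language. The form of the result cannot be improved to a single output: with polynomial samples, lists of polynomial size are sufficient, and lists of almost linear size are necessary.

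The result remains theoretical. The exponent $O(N^3)$ is large, and we do not know whether it can be made independent of $N$. We also do not know whether a polynomial search can return grammars that are $k$-valued for the same $k$ as the target.
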